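# Decomposition with respect to outputs for Boolean control networks with unread nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition with respect to outputs isolates an $s$-node subsystem that generates the output of an $n$-node Boolean control network (BCN). The sizes of the indistinguishability classes give a divisibility bound $s\ge\nu$. We show that this bound can be far from the truth, and that appending nodes which never influence the output closes the gap. First, for arbitrary appended nodes, the worst-case number needed to reach $\nu$ is found for every list of class sizes. Second, for every $n\ge 11$ we construct an undecomposable $n$-stage shift register with one nonlinear output for which one unread stage gives $s\le\lceil\log_2 n\rceil+6$. For shift registers this is optimal up to the additive constant. Finally, we prove that $O(n^4)$ unread stages give $s=\nu$ for every output of a binary $n$-stage shift register, while some outputs need $n/2-O(\log n)$.

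## 1 Introduction

Boolean networks go back to the gene regulation models of Kauffman (1969). With inputs and outputs they become Boolean control networks (BCNs), whose control theory is developed in Cheng, Qi, and Li (2011). A basic task in this theory is to split off the part of a network that the output does not depend on.

Cheng, Li, and Qi (2010) did this under a regularity assumption. Zou and Zhu (2014, 2017) removed the assumption and characterized the *decomposition with respect to outputs* by equal vertex partitions. They observed that the block size must divide the size of every indistinguishability class, so that one odd class makes a BCN undecomposable. Their practical example is a shift register read at its oldest stage. Li and Zhu (2023) studied when the subsystem is also observable. Liu and Zhu (2026) showed that this happens exactly when all classes have the same size, and they equalize the classes by adding unreachable virtual states. Reductions without equal blocks are treated by Li, Zhang, and Chu (2021) and by Cheng, Zhang, and Bi (2023).

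In this paper we ask how close the divisibility test of Zou and Zhu is to a characterization. The answer depends on *unread nodes*, which are driven by the network but influence neither it nor its output. For a linear system, such variables have no effect on the dimension of the observable part. For a BCN they can reduce the least subsystem dimension from $n$ to $2$.

For arbitrary unread nodes we give short proofs of sharp bounds (Theorem 1). The upper bound there uses unreachable states. The main results concern binary shift registers with nonlinear outputs, where the unread nodes are extra stages and the network stays controllable.

- One extra stage can reduce the dimension from $n$ to $\lceil\log_2n\rceil+6$. For other outputs, nothing is gained until $n/2-O(\log n)$ stages are added (Theorem 2).
- For every output, $O(n^4)$ extra stages make the divisibility bound exact (Theorem 3).

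Theorem 3 uses the state splitting method of Marcus (1979) and of Adler, Coppersmith, and Hassner (1983). Their argument shows that some finite number of stages suffices, but the bound it gives can be exponential in $n$. The new point is a polynomial bound with the number of states fixed at its minimum. The window bound of Ashley (1988) does not give this: it is linear in the size of the graph, which may be exponential here, and it does not prescribe the number of states.

Section 2 states the problem. Section 3 treats arbitrary extensions. Section 4 constructs the registers, Section 5 proves the polynomial bound, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

Let $\mathcal D=\{0,1\}$ and let $\Sigma$ be the BCN
$$x(t+1)=f(x(t),u(t)),\qquad y(t)=h(x(t)),\tag{1}$$
with $x\in\mathcal D^n$, $u\in\mathcal D^m$ and $y\in\mathcal D^p$. A *decomposition with respect to outputs of order $n-s$* is a bijection $x\mapsto(z^{[1]},z^{[2]})\in\mathcal D^s\times\mathcal D^{n-s}$ under which $z^{[1]}(t+1)$ is a function of $z^{[1]}(t)$ and $u(t)$, and $y$ is a function of $z^{[1]}$. Let $s(\Sigma)$ be the least possible $s$. The BCN is *undecomposable* if $s(\Sigma)=n$.

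A partition of the states is *perfect* if every input value maps each block into a block. It is *concolorous* if $h$ is constant on each block. A partition with both properties and equal blocks is a *common concolorous perfect equal vertex partition* (CC-PEVP).

Two states are *indistinguishable* if they give the same outputs under every input sequence. The classes of this relation form a perfect concolorous partition $\mathcal C$.

**Proposition 1** (Zou & Zhu, 2014, Theorem 2 and Corollary 1). *A decomposition of order $n-s$ exists if and only if there is a CC-PEVP with $2^s$ blocks. Every CC-PEVP refines $\mathcal C$.*

Let $g=\gcd\{|C|:C\in\mathcal C\}$, which divides $2^n$, and put
$$\nu=n-\log_2 g .$$
The block size $2^{n-s}$ divides $g$, so $s(\Sigma)\ge\nu$. Corollary 2 of Zou and Zhu (2014) is the case $\nu=n$. Note also that $|\mathcal C|\le2^\nu$.

**Definition 1.** A *$k$-extension* of $\Sigma$ consists of (1) together with $k$ unread nodes $\xi\in\mathcal D^k$, updated by an arbitrary rule $\xi(t+1)=\varphi(x(t),\xi(t),u(t))$.

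The classes of a $k$-extension $\Sigma'$ are the sets $C\times\mathcal D^k$, so $\Sigma'$ has the same $\nu$. Since $x$ itself is a subsystem,
$$\nu\le s(\Sigma')\le n.\tag{2}$$

For $h:\mathcal D^n\to\mathcal D^p$ and $N\ge n$, let $R_N(h)$ be the shift register
$$x_i(t+1)=x_{i+1}(t)\ \ (i<N),\qquad x_N(t+1)=u(t),\qquad y=h(x_{N-n+1},\dots,x_N).$$
Then $R_{n+k}(h)$ is a controllable $k$-extension of $R_n(h)$. Write $s_k(h)=s(R_{n+k}(h))$, so that
$$n\ge s_0(h)\ge s_1(h)\ge\dots\ge\nu(h).$$
The problem is to determine how far unread nodes can lower $s$, and how many are needed.

It is convenient to treat all register lengths at once. Let $\Omega$ be the set of left-infinite binary words, called *histories*, with the fair coin measure $\mu$. For $P\subset\Omega$ and a finite word $v$, the set $Pv$ is obtained by appending $v$, and $\mu(Pv)=2^{-|v|}\mu(P)$. The set $\Omega v$ is a *cylinder of length $|v|$*. We regard $h$ and $\mathcal C$ as defined on $\Omega$ through the last $n$ letters.

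**Definition 2.** A *folding* is a partition of $\Omega$ into unions of cylinders of some length $d$, such that $Pu$ lies in one block for every block $P$ and letter $u$. The least such $d$ is its *depth*.

These are the foldings of de Bruijn graphs of Bleak, Cameron, and Olukoya (2021). The partition $\mathcal C$ is a folding of depth at most $n$. By Proposition 1, $s_k(h)$ is the least $s$ for which some folding of depth at most $n+k$ has $2^s$ blocks of equal measure, with $h$ constant on each block. Every such folding refines $\mathcal C$.

**Lemma 1** (Perles, Rabin, & Shamir, 1963). *A folding with $r$ blocks has depth at most $r-1$.*

To recall the reason, call two blocks $i$-equivalent if every word of length $i$ sends them into a common block. Each of these relations determines the next, so they grow strictly until one class remains.

## 3 Sharp bounds for arbitrary extensions

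Put $\kappa=\lceil\log_2(\max_{C\in\mathcal C}|C|/g)\rceil$. Then $\kappa\le\nu$.

**Theorem 1.** *(i) Every BCN has a $\kappa$-extension $\Sigma'$ with $s(\Sigma')=\nu$.*

*(ii) For every list of positive integers with sum $2^n$, there is a controllable BCN with two inputs, one output and these class sizes, all of whose $k$-extensions with $k<\kappa$ have $s=n$.*

**Proof.** (i) Take $\varphi=0$. The number $2^\kappa g$ is at least $|C|$ and divides $|C\times\mathcal D^\kappa|$. So $C\times\mathcal D^\kappa$ can be cut into blocks of size $2^\kappa g$, one of which contains $C\times\{0\}$. Every input maps $C\times\mathcal D^\kappa$ into some $C'\times\{0\}$. Hence these $2^\nu$ blocks form a CC-PEVP.

(ii) Split $\mathcal D^n$ into sets $C_1,\dots,C_r$ of the given sizes, with $C_1$ largest. Let two input values permute each $C_i$ and generate its symmetric group. Let the other two map each $C_i$ into $C_{i+1}$, with indices taken modulo $r$. Let $h$ be the indicator of $C_1$. This BCN is controllable, and its classes are the $C_i$.

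Suppose that a $k$-extension has a CC-PEVP with $s<n$. Then $C_1\times\mathcal D^k$ consists of $2^{s-n}|C_1|<|C_1|$ blocks. Their projections cover $C_1$, so the largest projection has size $q\ge2$.

A permuting input sends a block whose projection has size $q$ into a block whose projection contains the permuted set. By maximality, the two sets are equal. Thus every $q$-subset of $C_1$ is a projection, and $\binom{|C_1|}{q}<|C_1|$. This forces $q=|C_1|$. By (2),
$$|C_1|\le2^{n+k-s}\le2^kg,$$
and so $k\ge\kappa$. ∎

**Example 1.** For $n\ge3$, the sizes $2^{n-1},2^{n-2},2^{n-2}$ give $\nu=2$ and $\kappa=1$. The BCN in (ii) is undecomposable. After one node with $\xi(t+1)=0$ is appended, a two-node subsystem generates its output.

**Remark 1.** Part (i) relies on unreachable states, as does the construction of Liu and Zhu (2026). They enlarge the classes separately, whereas an unread node doubles all of them and so preserves $\nu$. In the rest of the paper every state is reachable.

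## 4 Undecomposable shift registers with decomposable extensions

**Theorem 2.** *Let $k\ge1$, and put*
$$\lambda=\lceil\log_2(k+1)\rceil,\qquad j=k+\lambda+1,\qquad a=\lceil\log_2n\rceil.$$
*If $n>a+2j$, then there is a function $h:\mathcal D^n\to\mathcal D$ with*
$$s_0(h)=\dots=s_{k-1}(h)=n,\qquad s_k(h)\le a+2j.$$

The idea is as follows. We build a short register whose oldest stages stop while one long word $\pi$ is being read. Such clock control is familiar from stop-and-go generators (Beth & Piper, 1985), and it lets few nodes remember very old inputs. At the moment of stopping we add one input bit to the stored number. This addition links $2^j$ classes in a cycle, and a parity argument shows that the cycle is too long for a register with fewer than $n+k$ stages.

We will use the inequalities $\lambda\le k$ and $j\le2^\lambda+\lambda<2^{\lambda+1}$. Choose a word $\pi$ of length $n-j-1\ge a+j$ in which no factor of length $a$ occurs twice. A segment of a de Bruijn sequence of order $a$ will do. It has the following property.

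**(O)** If two factors of $\pi$ occur in a word and overlap in at least $a$ letters, then their union is a factor of $\pi$.

Define an auxiliary network with $a+2j$ nodes. It has a *window* $V\in\mathcal D^{a+j}$ and a *store* $c=c_1\cdots c_j$, which we identify with $\sum_i c_i2^{i-1}$ modulo $2^j$. In each step the input is appended to the window and the oldest letter $b$ leaves it. With $V'$ the new window, the new store is
$$c'=\begin{cases}c+2^\lambda b&\text{if }V'\text{ is a prefix of }\pi,\\ c&\text{if }V'\text{ is any other factor of }\pi,\\ c_2\cdots c_j\,b&\text{otherwise.}\end{cases}\tag{3}$$
A step of the first two kinds is a *hold*. A step of the third kind is a *shift*.

For each window $V$ there is at most one word $v$ with $|v|\le j$ such that $V$ is a suffix of $\pi v$, because the first $a$ letters of $V$ fix its position. Let $e(v)$ be the integer with ordinary binary expansion $1v$, so that $e(v)>|v|$. The output is
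$$y=\begin{cases}c_{e(v)-|v|}&\text{if }v\text{ exists and }e(v)\le j,\\ 1&\text{if }v\text{ exists and }|v|=\lambda+1,\\ 0&\text{otherwise.}\end{cases}\tag{4}$$
In the first case $|v|\le\lambda$, so the cases are disjoint.

**Lemma 2.** *Each history determines a state of this network. The resulting partition of $\Omega$ is a folding of depth at most $n+k$ with $2^{a+2j}$ blocks of equal measure. The output (4) is a function $h$ of the last $n$ letters. Changing the $n$th last letter can change $h$ only if the history ends in $\pi v$ with $|v|\le\lambda$.*

**Proof.** By (O), the windows of a run of consecutive holds cover a factor of $\pi$. So runs have bounded length, and the first line of (3) can apply only at the first step of a run. Also by (O), two holds at most $j$ steps apart belong to the same run. Hence distinct runs are separated by at least $j$ shifts.

After $j$ consecutive shifts, $cV$ consists of the last $a+2j$ letters. The network therefore forgets its initial state in bounded time, and it defines a folding.

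Every state is reached from exactly two state–input pairs: $b$ is free in a hold, and $c_1$ is free in a shift. So fair random inputs preserve the uniform distribution on states, and all blocks have equal measure.

For the depth, there are two cases.

(a) The last $j$ steps are shifts. Then the last $a+2j\le n-1$ letters determine the state.

(b) The last hold is followed by exactly $i<j$ shifts. Then the history ends in $\gamma\,b\,\rho\,v'$, where $\rho$ is the factor covered by the last run, $b$ is a letter, $|\gamma|=j$ and $|v'|=i$. At the last hold the store was $\gamma+2^\lambda b$ if $\rho$ is a prefix of $\pi$, and $\gamma$ otherwise. Its first $i$ bits have since been discarded. The addition does not involve the first $\lambda$ bits, so the present state does not depend on the first $\min(i,\lambda)$ letters of $\gamma$. The state is thus determined by the last
$$j+1+|\rho|+\max(0,i-\lambda)\tag{5}$$
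letters. This is at most $n+k$, since $|\rho|\le n-j-1$ and $i-\lambda\le k$.

Only the first line of (4) involves the store. Suppose that it applies, with the word $v$, and that we are in case (b). If $i>|v|$, the window of the last hold overlaps the part of $V$ before $v$ in $a+j-i\ge a$ letters. By (O), the window $|v|$ steps ago would then be a factor of $\pi$, giving a later hold. Hence $i\le|v|\le\lambda$. So (5) is at most $n$, with equality only if $\rho=\pi$. This proves the last two claims. ∎

**Lemma 3.** *There are distinct classes $C_c\in\mathcal C$, indexed by $c\in\mathbb Z/2^j\mathbb Z$, with the following properties.*

*(i) A history ending in $\gamma b\pi$, where $|\gamma|=j$, lies in $C_{\gamma+2^\lambda b}$.*

*(ii) If a history in $C_c$ does not end in $\pi$, then it stays in $C_c$ when its $n$th last letter is changed.*

**Proof.** After $\gamma b\pi$ the store is $c=\gamma+2^\lambda b$, and the window is a suffix of $\pi$. So histories with the same $c$ are indistinguishable.

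The next $j$ steps are shifts. Hence a further word $v$ with $e(v)\le j$ produces bit number $e(v)$ of this store as its output. All $j$ bits can be read in this way, so different values of $c$ give different classes. This proves (i).

Every history in $C_c$ has output $1$ after $\lambda+1$ more letters. A history ending in $\pi v$ with $1\le|v|\le\lambda$ has output $0$ at that time, because $\lambda+1<|v|+\lambda+1\le j$. It therefore lies in no $C_c$. By Lemma 2, the change in (ii) does not affect the present output. Later outputs do not depend on the changed letter at all. ∎

**Proof of Theorem 2.** Lemma 2 gives $s_k(h)\le a+2j$. Suppose that $s_{k-1}(h)<n$. Then some folding $\mathcal S$ of depth at most $n+k-1$ refines $\mathcal C$ and has blocks of measure $2^{-s}$, with $s\le n-1$.

Take a history $\omega_0$ ending in $\pi$. Let $S$ be the block containing $\omega_00^{j-1}$, and put
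$$U=\{\omega:\ \omega0^{j-1}\in S\}.$$
Since $\mathcal S$ is a folding, $U$ is a union of blocks. Since $2^{-(j-1)}\mu(U)\le\mu(S)$, it has at most $2^{j-1}$ blocks. It is also a union of cylinders of length
$$(n+k-1)-(j-1)=n-\lambda-1 .$$

The cylinders of this length that end in $\pi$ are
$$Z_q=\Omega\,\gamma_{\lambda+2}\cdots\gamma_j\,b\,\pi,\qquad q=b+2\gamma_{\lambda+2}+4\gamma_{\lambda+3}+\cdots\in\mathbb Z/2^{j-\lambda}\mathbb Z .$$
As $\gamma_1,\dots,\gamma_{\lambda+1}$ vary, the number $\gamma+2^\lambda b$ runs once through $2^\lambda q,\dots,2^\lambda(q+2)-1$ modulo $2^j$. So $C_{2^\lambda q}$ contains exactly two cylinders of length $n$ ending in $\pi$. One lies in $Z_{q-1}$ and the other in $Z_q$.

The set $U\cap C_{2^\lambda q}$ is a union of blocks, so it consists of an even number of cylinders of length $n$. By Lemma 3(ii), those not ending in $\pi$ are paired by changing the first letter. Therefore $Z_{q-1}\subset U$ if and only if $Z_q\subset U$.

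As $\omega_0\in U$, the set $U$ contains every $Z_q$ and meets all $2^j$ classes $C_c$. But it has at most $2^{j-1}$ blocks, each inside one class. This is a contradiction. ∎

**Corollary 1.** *For every $n\ge11$ there is a single-output $h$ for which $R_n(h)$ is undecomposable and $s(R_{n+1}(h))\le\lceil\log_2n\rceil+6$. Conversely, every extension of an undecomposable register $R_n(h)$ has $s\ge\log_2(n+1)$.*

**Proof.** For the first claim take $k=1$, so that $j=3$. If $R_n(h)$ is undecomposable, then $h$ depends on $x_1$, so $\mathcal C$ has depth $n$. By Lemma 1, $2^\nu\ge|\mathcal C|\ge n+1$. Now apply (2). ∎

**Example 2.** For $n=1000$ we obtain an undecomposable register all of whose class sizes are divisible by $2^{984}$. With one more flip-flop, which is never read, it decomposes with a subsystem of $16$ nodes. No extension gets below $10$. Thus deleting nodes that have no path to the output can destroy almost all of the available reduction.

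## 5 Finding a CC-PEVP in a longer register

All constants in $O(\cdot)$ below are absolute.

**Theorem 3.** *There is a constant $A$ such that, for all $n$, $p$ and $h:\mathcal D^n\to\mathcal D^p$, with $\nu=\nu(h)$,*
$$s_k(h)=\nu\qquad\text{whenever }k\ge A\nu^2(n+\nu^2).$$
*In particular, $O(n^4)$ unread stages always suffice.*

If $\nu=0$, then $h$ is constant and there is nothing to prove. Assume $\nu\ge1$. Put $K=2^\nu$, and give $P\subset\Omega$ the *weight* $w(P)=K\mu(P)$. Call a folding *integral* if it refines $\mathcal C$ and its blocks have integer weights.

By the definition of $\nu$, the folding $\mathcal C$ is integral and its weights have greatest common divisor $1$. Hence the weights of every integral folding have greatest common divisor $1$. An integral folding has at most $K$ blocks. We need one of small depth in which all weights are $1$.

The *edges* of a folding $\mathcal P$ are the sets $Pu$, where $P\in\mathcal P$ and $u\in\mathcal D$. The edge $Pu$ has weight $w(P)/2$ and leads from $P$ to the block containing it. This graph is strongly connected, and each block is the disjoint union of its incoming edges. An edge $Pu$ is *odd* or *even* according to the parity of $w(P)$. In an integral folding, each block has an even number of odd incoming edges.

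A *round* of state splitting cuts blocks into unions of their incoming edges. The result is a folding whose depth is larger by at most $1$.

For independent fair letters $u_1,u_2,\dots$, let $\tau$ be the first time $t$ at which $\Omega u_1\cdots u_t$ lies in one block. Let $\sigma(\mathcal P)$ be the mean of $\tau$. A round increases $\sigma$ by at most $1$. For an integral folding, Lemma 1 gives $1\le\sigma<K$.

The proof proceeds in phases, each reducing the largest weight by a quarter. The depth added in a phase is bounded in terms of $\sigma$. A phase may add much depth, but it is arranged to add little to $\sigma$, so the costs do not compound.

Fix an integral folding $\mathcal P$ with largest weight $W\ge2$. Call a set *heavy* if its weight exceeds $3W/4$. A block is

- *single* if it has one incoming edge, in which case its weight is at most $W/2$;
- *rigid* if it has exactly two incoming edges, both odd;
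- *free* otherwise.

A free block has at least two incoming edges, and they include an even edge or four odd ones. It can therefore be cut along its incoming edges into two parts of positive integer weight.

A free block exists, by the usual state splitting argument. Otherwise every block of weight $W$ is rigid, and its predecessors have weight $W$ too. By strong connectivity all weights equal $W$, contrary to their greatest common divisor being $1$.

Let $\delta(P)$ be the least length of a path to $P$ that starts at a free block and afterwards visits only rigid blocks. Put $\delta(P)=\infty$ if there is no such path.

**Lemma 4.** *Every heavy block $P$ satisfies $\delta(P)=O(\nu\,\sigma(\mathcal P))$.*

**Proof.** Let $(X_t)_{t\in\mathbb Z}$ be the stationary Markov chain of blocks under fair random inputs. Put $T=\lceil10\sigma\rceil$ and $T'=(\nu+1)T$.

By Markov's inequality, a random word of length $T$ sends all blocks into one block with probability at least $0.9$. So from any starting block, the law of the chain is within $0.1$ of $\mu$ in total variation after $T$ steps. After $T'$ steps it is within $10^{-\nu-1}\le1/(10K)$. Recall that every block has measure at least $1/K$.

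Let $E$ be the event that $X_0=P$ and the last non-rigid block visited up to time $0$ is free. If $X_0=P$ and $E$ fails, then almost surely that block is single. A given path of length $t$ from a single block has probability at most $2^{-t}W/(2K)$. Read backwards from $P$, the paths in question end at distinct leaves of a binary tree, since rigid blocks have two incoming edges. By Kraft's inequality their total probability is at most $W/(2K)<\frac23\mu(P)$. Hence
$$\Pr(E)\ge\frac{\mu(P)}3\ge\frac1{3K}.\tag{6}$$
In particular $L=\delta(P)$ is finite. We may assume $L>T'$.

Let $Y$ be the set of blocks with $\delta\ge L-T'$. On $E$, the blocks $X_{-T'},\dots,X_0$ are rigid, so $X_{-T'}\in Y$. Therefore
$$\mu(P)/3\le\mu(Y)\cdot1.1\,\mu(P),$$
which gives $\mu(Y)>0.3$. From any block, the chain is thus in $Y$ after $T$ steps with probability at least $0.2$. From any block, it is also at a free block after $T'$ steps with probability at least $1/(2K)$.

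Put $i=\lfloor(L-T'-1)/T\rfloor$. On $E$, the last visit to a free block occurs at a time $-(iT+r)$ with $r\ge0$. During the next $iT$ steps we have $\delta\le iT<L-T'$, so the chain avoids $Y$. During the remaining $r$ steps it avoids the free blocks. Summing over $r$ and using the Markov property,
$$\Pr(E)\le0.8^{\,i}\sum_{r\ge0}\Bigl(1-\frac1{2K}\Bigr)^{\lfloor r/T'\rfloor}=0.8^{\,i}\cdot2KT'.$$
With (6) this gives $1.25^{\,i}\le6K^2T'$. Since $T\le10K$, we get $i=O(\nu)$. Finally, $L\le T'+(i+1)T=O(\nu\sigma)$. ∎

**First step of a phase.** Let $L$ now be the largest value of $\delta$ on heavy blocks. Cut every block with $\delta\le L$ into two parts, in order of increasing $\delta$.

- A free block is cut along its incoming edges, as above.
- For a rigid block $P$, choose an incoming edge $Qu$ with $\delta(Q)=\delta(P)-1$, called its *parent edge*. Since $w(Q)$ is odd, one part $Q'$ of $Q$ has even weight. Cut $P$ into $Q'u$ and $P\setminus Q'u$.

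Call the resulting partition $\mathcal P_0$.

**Lemma 5.** *$\mathcal P_0$ is an integral folding. Its depth exceeds that of $\mathcal P$ by at most $L+1$, and $\sigma(\mathcal P_0)\le\sigma(\mathcal P)+\nu+2$.*

**Proof.** All parts have positive integer weight. An edge of $\mathcal P$ that is not a parent edge lies in one block of $\mathcal P_0$. For a parent edge $Qu$, each of $Q'u$ and $(Q\setminus Q')u$ lies in one block. By induction, the parts of $P$ need at most $\delta(P)+1$ letters beyond the depth of $\mathcal P$. This proves the first two claims.

At the time $\tau$ for $\mathcal P$, the cylinder read so far lies in a block $Q\in\mathcal P$. If after $\ell$ more letters it is not inside one block of $\mathcal P_0$, then all $\ell$ edges followed from $Q$ were parent edges. Each block has at most one incoming parent edge, so there are at most $K$ such paths of length $\ell$. The mean additional time is therefore at most
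$$\sum_{\ell\ge0}\min(1,K2^{-\ell})=\nu+2.\qquad∎$$

The first step may remove only a tiny part of a heavy block. The second step turns this into a definite reduction.

**Second step of a phase.** Perform $\nu$ rounds, obtaining $\mathcal P_1,\dots,\mathcal P_\nu$. In each round and in every block, each even incoming edge becomes a block, and the odd incoming edges are joined in pairs. If there are at least four odd edges, the two heaviest of them go into different pairs. All these foldings are integral.

**Lemma 6.** *All blocks of $\mathcal P_\nu$ have weight at most $3W/4$.*

**Proof.** Suppose that $t\ge0$ and that $B\in\mathcal P_t$ contains a heavy block $B'\in\mathcal P_{t+1}$. Edges weigh at most $W/2$. So $B'$ consists of two odd edges, each of weight more than $W/4$, while $w(B\setminus B')<W/4$. These are the two heaviest edges of $B$, and they were paired. Hence:

**(∗)** every incoming edge of $B$ of weight at most $W/4$ is even, and becomes a block of $\mathcal P_{t+1}$ inside $B\setminus B'$.

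Now suppose that $P_\nu\in\mathcal P_\nu$ is heavy. The heavier of its two edges comes from a heavy block of $\mathcal P_{\nu-1}$. Continuing backwards, we obtain heavy blocks $P_i\in\mathcal P_i$ and letters $u_{i+1}$ with $P_iu_{i+1}\subset P_{i+1}$ for $0\le i<\nu$.

Put $\mathcal P_{-1}=\mathcal P$. For $-1\le t\le i$, let $P_i^t$ be the block of $\mathcal P_t$ containing $P_i$. All these blocks are heavy. In particular, $P_0^{-1}$ was cut in the first step. Put
$$F_0=P_0^{-1}\setminus P_0,\qquad F_{i+1}=F_iu_{i+1}.$$
We claim that for each $i$ there is a $t\in\{0,\dots,i\}$ such that
$$F_i\in\mathcal P_t\quad\text{and}\quad F_i\subset P_i^{t-1}\setminus P_i^t.\tag{7}$$
This holds for $i=0$. Assume it for some $i<\nu$, and write $u=u_{i+1}$. Note that $w(F_i)<W/4$. The edge $P_i^{t-1}u$ of $\mathcal P_{t-1}$ contains $F_iu$ and meets $P_{i+1}$.

Suppose first that this edge lies in one block of $\mathcal P_t$. That block is $P_{i+1}^t$, and $F_iu$ is one of its incoming edges, of weight less than $W/8$. By (∗) with $B'=P_{i+1}^{t+1}$, statement (7) holds for $i+1$ and $t+1$.

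Otherwise $t=0$ and the edge is a parent edge. Then one of $F_iu$ and $P_i^0u$ is a part of $P_{i+1}^{-1}$. If it were $P_i^0u$, this part would meet $P_{i+1}$ and so equal the heavy block $P_{i+1}^0$, although it weighs at most $W/2$. So it is $F_iu$, and (7) holds for $i+1$ with $t=0$.

This proves the claim. Thus $F_\nu$ has positive integer weight. But $w(F_\nu)=2^{-\nu}w(F_0)<1$, a contradiction. ∎

**Proof of Theorem 3.** Start from $\mathcal C$, whose depth and $\sigma$ are at most $n$. Apply phases until all weights are $1$. By Lemma 6, at most $3\nu$ phases occur, since $(3/4)^3<1/2$.

By Lemma 5, a phase increases $\sigma$ by at most $2\nu+2$. Hence $\sigma=O(n+\nu^2)$ throughout. By Lemmas 4 and 5, a phase increases the depth by $O(\nu(n+\nu^2))$.

The final folding refines $\mathcal C$, has $2^\nu$ blocks of equal measure, and has depth $n+O(\nu^2(n+\nu^2))$. Together with (2), this proves the theorem. ∎

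In particular, the odd-class test of Zou and Zhu has a converse for lengthened registers.

**Corollary 2.** *(i) $s_k(h)<n$ for some $k$ if and only if every indistinguishability class of $R_n(h)$ has even size.*

*(ii) Let $k^*(n)$ be the least $k$ such that $s_k(h)=\nu(h)$ for every output $h$ on $n$ stages. Then*
$$\Bigl\lfloor\frac{n-3\lceil\log_2n\rceil-3}{2}\Bigr\rfloor\le k^*(n)=O(n^4),$$
*and the lower bound already holds for single outputs.*

**Proof.** All classes are even exactly when $\nu<n$, so (i) and the upper bound follow from (2) and Theorem 3. Let $k$ be the left side in (ii), and assume $k\ge1$. Then $\lambda\le a$ and $a+2j\le n-1$. Theorem 2 gives an $h$ with $s_{k-1}(h)=n>\nu(h)$. ∎

## 6 Conclusions

The least dimension in a decomposition with respect to outputs depends on nodes that never affect the output. Once such nodes may be appended, the divisibility bound of Zou and Zhu is the only obstruction, and Theorem 1 gives the exact worst-case number of nodes needed. For binary shift registers, one unread stage can lower the dimension from $n$ to $\log_2n+O(1)$, which is the largest possible drop, and polynomially many stages always attain the bound. The order of $k^*(n)$ between $n$ and $n^4$ remains open.

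## References

Adler, R. L., Coppersmith, D., & Hassner, M. (1983). Algorithms for sliding block codes. *IEEE Transactions on Information Theory*, 29, 5–22.

Ashley, J. J. (1988). A linear bound for sliding-block decoder window size. *IEEE Transactions on Information Theory*, 34, 389–399.

Beth, T., & Piper, F. C. (1985). The stop-and-go generator. In *Advances in Cryptology, EUROCRYPT 84* (pp. 88–92). Springer.

Bleak, C., Cameron, P. J., & Olukoya, F. (2021). Automorphisms of shift spaces and the Higman–Thompson groups: the one-sided case. *Discrete Analysis*. arXiv:2004.08478.

Cheng, D., Li, Z., & Qi, H. (2010). Realization of Boolean control networks. *Automatica*, 46, 62–69.

Cheng, D., Qi, H., & Li, Z. (2011). *Analysis and Control of Boolean Networks: A Semi-tensor Product Approach*. Springer.

Cheng, D., Zhang, L., & Bi, D. (2023). Invariant subspace approach to Boolean (control) networks. *IEEE Transactions on Automatic Control*, 68. arXiv:2104.08837.

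Kauffman, S. A. (1969). Metabolic stability and epigenesis in randomly constructed genetic nets. *Journal of Theoretical Biology*, 22, 437–467.

Li, R., Zhang, Q., & Chu, T. (2021). On quotients of Boolean control networks. *Automatica*, 125. arXiv:2007.05200.

Li, Y., & Zhu, J. (2023). Observability decomposition of Boolean control networks. *IEEE Transactions on Automatic Control*, 68.

Liu, M., & Zhu, J. (2026). On observability decomposition of Boolean control networks. arXiv:2611.32526.

Marcus, B. (1979). Factors and extensions of full shifts. *Monatshefte für Mathematik*, 88, 239–247.

Perles, M., Rabin, M. O., & Shamir, E. (1963). The theory of definite automata. *IEEE Transactions on Electronic Computers*, EC-12, 233–243.

Zou, Y., & Zhu, J. (2014). Decomposition with respect to outputs for Boolean control networks. arXiv:1407.2104.

Zou, Y., & Zhu, J. (2017). Graph theory methods for decomposition w.r.t. outputs of Boolean control networks. *Journal of Systems Science and Complexity*, 30, 519–534.
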